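# Adaptive Extragradient Methods for Root-finding Problems: The Optimal Accelerated Rate under Heavy-Tailed Affine Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the equation $F(x)=0$ for a monotone, $L$-Lipschitz operator. It is observed through an unbiased oracle whose error has $L^q$ norm at most $\sigma_0+\sigma_1\|F(x)\|$, where $1<q\le2$. For $q=2$, and under one of three additional hypotheses, Luo and O'Neill (2025) gave an adaptive method with squared residual $\tilde{\mathcal O}(N^{-1/4})$, improving to $\mathcal O(N^{-1})$ under strong growth ($\sigma_0=0$). We drop the additional hypotheses, allow infinite variance, and obtain with high probability
$$\|F(\hat x)\|=\mathcal O\Big(\frac{(1+\sigma_1^{q/(q-1)})LD}{N}\Big)+\tilde{\mathcal O}\Big(\frac{\sigma_0}{N^{(q-1)/q}}\Big)$$
for every sufficiently large budget of $N$ oracle calls. Here $D$ is the initial distance to the solution set. The algorithm knows none of $q,L,\sigma_0,\sigma_1,D$. Under strong growth the squared residual is therefore $\mathcal O(N^{-2})$ for every $q>1$, with no logarithmic factor. Lower bounds show that the first term is optimal up to a factor depending only on $q$, and the second up to logarithms. The main tool is an extragradient method with a constant step size and memory on logarithmically many time scales.

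## 1 INTRODUCTION

Smooth convex minimization, convex-concave saddle point problems and monotone games all lead to the problem of finding $x^*\in\mathbb R^p$ with
$$F(x^*)=0.\tag{1}$$
We assume that the solution set $S^*$ is nonempty. Given a starting point $x^0$, let $x^*$ be the nearest solution and let $D=\|x^0-x^*\|$.

In applications $F$ is only sampled, the noise grows with $\|F\|$, and the problem parameters are unknown. Luo and O'Neill (2025) treat this situation with an AdaGrad-type extragradient method under affine variance. They also assume an error bound, star-strong monotonicity, or sub-Weibull noise. With probability $1-\delta$, their Theorem 3.3 gives a squared residual $\tilde{\mathcal O}(\delta^{-4}N^{-1/4})$, and $\mathcal O(\delta^{-4}N^{-1})$ under strong growth. Their Theorem 3.4 gives the corresponding rates $\tilde{\mathcal O}(N^{-1/2})$ and $\mathcal O(N^{-1})$ for the restricted merit function.

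With exact evaluations, the optimal squared residual for monotone problems is of order $N^{-2}$ (Yoon and Ryu, 2021). We show that this rate survives relative noise of unknown size and unknown tail index, even when the variance is infinite. We also determine how it depends on the noise level.

### 1.1 Preliminaries

We use two assumptions.

**Assumption 1.1.** *There is $L>0$ such that, for all $x,y\in\mathbb R^p$,*
$$\langle F(x)-F(y),x-y\rangle\ge0,\qquad\|F(x)-F(y)\|\le L\|x-y\|.$$

**Assumption 1.2** (Affine noise of order $q$)**.** *There are $q\in(1,2]$ and $\sigma_0,\sigma_1\ge0$ with the following property. Conditionally on the past $\mathcal F$, a call at an $\mathcal F$-measurable point $x$ returns $\tilde F(x)$ with*
$$\mathbb E[\tilde F(x)\mid\mathcal F]=F(x),\qquad\mathbb E\big[\|\tilde F(x)-F(x)\|^q\mid\mathcal F\big]^{1/q}\le\sigma_0+\sigma_1\|F(x)\|.$$

**Remark 1.1.** The affine variance bound $\sigma_0^2+\sigma_1^2\|F(x)\|^2$ implies the case $q=2$. *Strong growth* means $\sigma_0=0$. Individual samples need not be monotone or continuous.

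**Characterization of Solutions.** Our main criterion is the residual $\|F(x)\|$. We also consider the restricted merit function of Nesterov (2007), which by monotonicity satisfies
$$Err_R(y):=\sup_{\|x-x^0\|\le R}\langle F(x),y-x\rangle\le(R+\|y-x^0\|)\,\|F(y)\|.\tag{2}$$

**Notation.** We write
$$r=1-1/q,\qquad\rho=1+\sigma_1^{1/r},\qquad|X|_q=(\mathbb E\|X\|^q)^{1/q}.$$
The average of $b$ calls at $x$ is $\tilde F_b(x)$. Constants in $\mathcal O$ may depend on $q$, and $\tilde{\mathcal O}$ also hides logarithms.

### 1.2 Related work and contributions

**Adaptive stochastic extragradient methods.** Universal methods for gap functions go back to Bach and Levy (2019); see Chakraborty et al. (2026) for recent results on compact domains. Antonakopoulos et al. (2021), Hsieh et al. (2022) and Luo and O'Neill (2025) adapt to relative noise, with unaccelerated rates. Grid search with validation also removes tuning, at a logarithmic cost (Attia and Koren, 2024).

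**Accelerated methods for the residual.** Recursive regularization (Allen-Zhu, 2018; Lan et al., 2023) gives nearly optimal rates when the variance is bounded by $\sigma^2$ (Chen and Luo, 2024; Ji et al., 2026; Lee and Kim, 2026). For example, Lee and Kim obtain $\mathbb E\|F\|^2=\mathcal O(L^2D^2/N^2+\sigma^2\log^3N/N)$ when $L$ is known. Ji et al. also allow a variance term proportional to $\langle F(x),x-x^*\rangle$. That quantity vanishes for bilinear games, so their model does not contain affine noise. Under affine variance, the anchored method of Sohrabi et al. (2026) has squared residual $\mathcal O(N^{-1/2})$. All these results need a second moment.

**Heavy tails.** Sadiev et al. (2023) analyze tuned, clipped extragradient methods when the $q$th moment of the noise is bounded. To our knowledge, no earlier result gives $\|F\|=\mathcal O(1/N)$ for monotone problems under relative noise of infinite variance, even when all parameters are known.

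**Contributions.**

1. We introduce a multiscale extragradient method that attains the accelerated rate under Assumption 1.2, without anchoring or clipping (Theorem 2.3).
2. We make it adaptive to all problem parameters and raise its success probability to $1-\delta$. The leading term loses only a constant factor, which does not depend on $\delta$ (Theorem 3.2).
3. We prove lower bounds for all randomized algorithms. They match the leading term, including its dependence on $\sigma_1$ (Theorem 4.1).

For $q=2$, the adaptive rates for the squared residual improve from $\mathcal O(N^{-1})$ to $\mathcal O(N^{-2})$ under strong growth, and from $\tilde{\mathcal O}(N^{-1/4})$ to $\tilde{\mathcal O}(N^{-1})$ in general. We assume monotonicity, as Luo and O'Neill do in their Theorem 3.4. Their Theorem 3.3 also covers non-monotone operators satisfying the Minty condition, which we do not treat.

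**Outline.** Section 2 presents the tuned method, Section 3 the adaptive method, and Section 4 the lower bounds. All proofs are in the appendices.

## 2 TUNED ALGORITHM

Fix an integer $J\ge1$. We represent an iterate as the sum $\Sigma U=\sum_{i=0}^Ju_i$ of the components of a state $U=(u_0,\dots,u_J)$. The component $u_0$ never decays, while $u_i$ decays over about $2^i$ iterations. Set $a_0=1$, $\kappa_0=0$, $\tau_0=0$ and, for $1\le i\le J$,
$$a_i=\min\{i,J+1-i\}^2,\qquad\kappa_i=2^{-i},\qquad\tau_i=432\sum_{l=1}^ia_l2^l.$$
For a step size $\gamma>0$, a step along $g\in\mathbb R^p$ is
$$S(U,g)_i=\frac{u_i-\gamma g/a_i}{1+\kappa_i}.$$

> **Algorithm 1** Multiscale Extragradient
>
> **Initialize:** $x^0$, $\gamma>0$, integers $b,J\ge1$, $n=b2^J$, $U^0=(x^0,0,\dots,0)$.
>
> **for** $k=0,\dots,\tau_J-1$, with $b_k=\max\{b,\lceil n/(J(\tau_J-k))\rceil\}$:
> $$x^k=\Sigma U^k,\qquad\bar x^k=\Sigma S\big(U^k,\tilde F_{b_k}(x^k)\big),\qquad U^{k+1}=S\big(U^k,\tilde F_{b_k}(\bar x^k)\big).$$
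> **return** $y=\Sigma U^{\tau_J}$.

With $u_0$ alone, this is the method of Korpelevich (1976). Filters with geometrically spaced time constants are classical in fractional-order control (Oustaloup et al., 2000).

**Derivation of the method.** Equip states with the norm $\|U\|^2=\sum_ia_i\|u_i\|^2$, and define the lifted operator
$$G(U)_i=\gamma F(\Sigma U)/a_i+\kappa_iu_i.$$
It is continuous and monotone, since
$$\langle G(U)-G(U'),U-U'\rangle\ge\sum_i\kappa_ia_i\|u_i-u_i'\|^2.\tag{3}$$
Its resolvent $T=(I+G)^{-1}$ is therefore everywhere defined and nonexpansive. The state $U^*=(x^*,0,\dots,0)$ is a zero of $G$, and $\gamma\|F(\Sigma U)\|\le\|G(U)\|$ for every $U$. The memory gives $T$ the following property.

**Lemma 2.1** (Descent lemma for the residual)**.** *Let Assumption 1.1 hold and $5\gamma L\le1$. For all states $U,Z$, all $0\le j\le J$ and all integers $t\ge\tau_j/12$,*
$$\|G(T^tU)\|\le\|G(Z)\|+4\cdot2^{-j}\|U-Z\|.$$

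The coefficient of $\|G(Z)\|$ is exactly one, so the lemma can be applied once per time scale without accumulating a factor. The next lemma shows that Algorithm 1 follows the iterates of $T$.

**Lemma 2.2.** *Let Assumptions 1.1 and 1.2 hold, and let $\max\{\gamma L,\sigma_1b^{-r}\}\le\eta\le1/5$. Put*
$$A_k=|G(U^k)|_q,\qquad e_k=230\,(\eta A_k+\gamma\sigma_0b_k^{-r}).$$
*Then, for $0\le k_0\le k_1\le\tau_J$,*
$$|U^{k_1}-T^{k_1-k_0}U^{k_0}|_q\le\Big(\sum_{k=k_0}^{k_1-1}e_k^q\Big)^{1/q}.$$

Over about $j^22^j$ iterations, errors of a fixed size thus accumulate like $(j^22^j)^{1/q}$. Lemma 2.1 then multiplies their effect on the residual by $\mathcal O(2^{-j})$. The resulting series converges for every $q>1$, which leads to our first theorem.

**Theorem 2.3.** *Algorithm 1 makes at most $2^{14}n$ calls. For each $q\in(1,2]$ there is $\eta_q\in(0,1/5]$ such that, if Assumptions 1.1 and 1.2 hold and $\max\{\gamma L,\sigma_1b^{-r}\}\le\eta_q$, then*
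$$|F(y)|_q\le\frac{8D}{\gamma2^J}+\frac{\sigma_0J^4}{\eta_qn^r}.$$

**Remark 2.1.** With $\gamma=\eta_q/L$ and the least admissible $b$, the first term is $\mathcal O(\rho LD/n)$.

## 3 ADAPTIVE ALGORITHM

Running Algorithm 1 for every pair $(\gamma,b)$ in a grid would cost logarithmic factors in the leading term. Instead, we divide the problem into polylogarithmically many proximal subproblems and test each proposed solution. An accepted proposal is useful whichever parameters produced it, so no progress is lost when the parameters change.

The test is of the hybrid proximal extragradient type (Solodov and Svaiter, 1999). The outer update is a form of recursive regularization, close to the recentering of Lee and Kim (2026). Davis et al. (2021) combined proximal steps with robust estimation in convex minimization.

We use the median-of-means estimate $\mathrm{MoM}_{n,M}(y)$ (Nemirovski and Yudin, 1983; Hsu and Sabato, 2016). It computes $M$ averages of $\lfloor n/M\rfloor$ calls at $y$. It returns the average that is the center of the smallest ball containing more than half of these averages.

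> **Algorithm 2** Adaptive Multiscale Extragradient
>
> **Input:** $x^0$, a budget $N$, $\delta\in(0,1)$, an integer $\Lambda\ge\log_2N$ (default $\lceil\log_2N\rceil$), and $R\in(0,\infty]$ (default $\infty$).
>
> **Initialize:** Let $m=\lceil\ln(2/\delta)\rceil$, let $K$ be the least power of two with $K\ge4m\Lambda^2$, and let $M=\lceil8\ln(50K/\delta)\rceil$. Let $n$ be the largest power of two with $n\le N/(2^{19}K)$. If $n<M$, return $x^0$.
>
> List the pairs $(\mu,J)$ with $\mu\in\{2^{-2\Lambda},2^{-2\Lambda+1},\dots,2^\Lambda\}$ and $1\le J\le\log_2n$, in order of nondecreasing $\mu$. Start with the first pair, $x=x^0$ and $v=0$.
>
> **for** phases $i=1,\dots,\log_2K$, with $\theta=2^i/(4K)$, repeat the following *trial* until $12K/2^i$ trials of the phase have been accepted:
>
> 1. Run Algorithm 1 from $x$ on $H(w)=F(w)+\mu(w-x)$, with $\gamma=2^{10-J}/\mu$ and $b=n/2^J$. Call the result $y$.
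> 2. If $\|y-x^0\|>26R$, reject. Otherwise compute $g=\mathrm{MoM}_{n,M}(y)$ from calls to $\tilde F$, record $(y,g)$, and accept if and only if $\|g+\mu(y-x)\|\le\|g\|/5$.
> 3. On acceptance, set $(x,v)\leftarrow\big(x-(g-v)/\mu,\ v+\theta(g-v)\big)$.
> 4. If the current pair has had $m$ more rejections than acceptances over all its trials, discard it and take the next pair. Stop if none is left.
>
> **return** the recorded point $\hat x$ with the smallest $\|g\|$, or $x^0$ if nothing was recorded.

Number the accepted trials $k=0,1,\dots$, and let $x^k,v^k,y^k,g^k,\mu_k,\theta_k$ be the values they use.

**Lemma 3.1** (Descent lemma for the outer loop)**.** *Let Assumption 1.1 hold and $K\ge16$. Suppose that the accepted trials $k=0,\dots,k_1$ satisfy*
$$\|g^k\|>\frac{8\mu_kD}{K},\qquad\|g^k-F(y^k)\|\le\frac{\|g^k\|}{4\sqrt K}.\tag{4}$$
*Then none of them belongs to the last phase, and $\|x^k-x^*\|\le22D$ for all $k\le k_1+1$.*

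So the loop cannot finish its phases without meeting a small residual. Showing that a well-tuned pair is not discarded before then gives the main result.

**Theorem 3.2.** *Algorithm 2 makes at most $N$ calls. For each $q\in(1,2]$ there is a constant $C_q$, depending only on $q$, with the following property. Let Assumptions 1.1 and 1.2 hold, put $\Gamma=m^2\Lambda^5$, and suppose that*
$$D\le R,\qquad\max\{L,1/L,\sigma_0/R\}\le2^\Lambda,\qquad N^r\ge C_q(1+\sigma_1)\Gamma.\tag{5}$$
*Then, with probability at least $1-\delta$,*
$$\|F(\hat x)\|\le C_q\left(\frac{(1+\sigma_1^{q/(q-1)})LD}{N}+\frac{\sigma_0\Gamma}{N^{(q-1)/q}}\right).\tag{6}$$

**Remark 3.1.** With the default inputs, the algorithm uses only $x^0$, $N$ and $\delta$, and (5) holds for all large $N$ on every instance. The requirement on $L$ is then $1/N\le L\le N$. Increasing $\Lambda$ widens this range exponentially and affects only $\Gamma$.

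**Remark 3.2** (Merit function)**.** If a finite $R\ge D$ is supplied, then (2) gives $Err_R(\hat x)\le27R\|F(\hat x)\|$. For $q=2$ this is
$$\mathcal O\big((1+\sigma_1^2)LDR/N\big)+\tilde{\mathcal O}(\sigma_0R/\sqrt N).$$
These are the rates in Theorem 3.4 of Luo and O'Neill, without their additional hypotheses, although here $R$ is an input. The input is unnecessary if $\|x-x^*\|\le c\|F(x)\|$ for all $x$, as in their star-strongly monotone case and their error bound case with a unique solution. Then (2) gives $Err_R(\hat x)\le(2R+c\|F(\hat x)\|)\|F(\hat x)\|$ for the default run and every $R\ge D$.

## 4 LOWER BOUNDS

The following bounds hold even for algorithms that know all the parameters.

**Theorem 4.1.** *For each $q\in(1,2]$ there is $c_q>0$ with the following property. Fix $L,D>0$, $\sigma_0,\sigma_1\ge0$ and $N\ge\rho$, and let $p$ be sufficiently large. For every randomized algorithm with at most $N$ calls and output $\hat x$, there are two instances that satisfy Assumptions 1.1 and 1.2 and $\operatorname{dist}(x^0,S^*)\le D$, such that:*

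*(a) The first has no additive noise, and with probability at least $1/4$,*
$$\|F(\hat x)\|\ge c_q\rho LD/N\quad\text{and}\quad Err_D(\hat x)\ge c_q\rho LD^2/N.$$

*(b) The second has no relative noise, and with probability at least $1/4$,*
$$\|F(\hat x)\|\ge\min\{LD,\ \sigma_0/(2N^r)\}.$$

Part (a) combines a shift operator, as in Park and Ryu (2022), with the random rotation and Bernoulli masking techniques used by Arjevani et al. (2023). Together with Theorem 2.3, it shows that the complexity of reaching $\|F\|\le\epsilon$ under strong growth is $\Theta\big((1+\sigma_1^{q/(q-1)})LD/\epsilon\big)$ when $\epsilon/(LD)$ is small.

## 5 CONCLUDING REMARKS

Unbiased relative noise with any moment above the first preserves the accelerated rate for monotone equations. One algorithm attains this rate without knowing the problem parameters.

Our numerical constants are very large, so the results concern oracle complexity and make no claim about practical performance. The power of the logarithm multiplying $\sigma_0$ is also larger than the best power known for tuned methods in the special case $q=2$, $\sigma_1=0$. We leave open the sharp power for adaptive methods.

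## A TECHNICAL LEMMAS AND PRELIMINARIES

The three lemmas here are known, and we prove them for completeness. The first is a version of the inequality of von Bahr and Esseen (1965).

**Lemma A.1.** *If $a$ is a fixed vector in a Euclidean space and $\mathbb E\xi=0$, then*
$$\mathbb E\|a+\xi\|^q\le\|a\|^q+5\,\mathbb E\|\xi\|^q.$$
*Hence the conditional $L^q$ norm of $\tilde F_b(x)-F(x)$ is at most $5b^{-r}(\sigma_0+\sigma_1\|F(x)\|)$.*

*Proof.* We may assume $a\ne0$. It suffices to show that
$$\|a+\xi\|^q\le\|a\|^q+q\|a\|^{q-2}\langle a,\xi\rangle+5\|\xi\|^q.$$
If $\|\xi\|\le\|a\|$, use the concavity of $t^{q/2}$ and $\|a\|^{q-2}\|\xi\|^2\le\|\xi\|^q$. Otherwise the left side is at most $\|a\|^q+3\|\xi\|^q$, and the linear term is at least $-2\|\xi\|^q$. The second claim follows by applying the first one conditionally $b$ times. □

**Lemma A.2.** *Let $n\ge M$ and $\zeta=60(2M/n)^r$. With conditional probability at least $1-e^{-M/8}$,*
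$$\|\mathrm{MoM}_{n,M}(y)-F(y)\|\le\zeta(\sigma_0+\sigma_1\|F(y)\|).$$

*Proof.* Let $t$ be one third of the right side. By Lemma A.1 and Markov's inequality, each average is farther than $t$ from $F(y)$ with probability at most $1/4$, given the earlier ones. By the Azuma–Hoeffding inequality, more than half are within $t$ of $F(y)$, except with probability $e^{-M/8}$. In that case the selected ball has radius at most $2t$ and contains one of these averages. □

The last lemma underlies recursive regularization; compare Proposition 1 of Ji et al. (2026).

**Lemma A.3.** *Let $F$ be monotone, $0\le\lambda\le\lambda'$ and $\lambda'>0$. If $F(z)+\lambda(z-x)=F(z')+\lambda'(z'-x)$, then*
$$\|x-z'\|\le\|x-z\|,\qquad\|F(z')-F(z)\|\le(\lambda'-\lambda)\|x-z\|.$$

*Proof.* If $\lambda=\lambda'$, then $z=z'$. Otherwise put $f=F(z')-F(z)$, so that
$$f+\lambda(z'-z)=(\lambda'-\lambda)(x-z'),\qquad f+\lambda'(z'-z)=(\lambda'-\lambda)(x-z).$$
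Pairing the first identity with $z'-z$ gives $\langle x-z',z'-z\rangle\ge0$, which implies the first claim. Pairing the second with $f$ gives the second claim. □

## B CONVERGENCE PROOFS FOR THE TUNED ALGORITHM

We have $\sum_i1/a_i\le1+\pi^2/3\le5$. Hence $\Sigma$ and its adjoint $\Sigma^*g=(g/a_i)_i$ have norm at most $\sqrt5$. In particular, $G$ is $2$-Lipschitz when $5\gamma L\le1$.

For $1\le i\le j$ we have $a_i\le a_j(1+j-i)^2$ and $a_i\le j^2$. Since $\sum_{l\ge0}(l+1)^22^{-l}=12$, it follows that
$$\tau_j-\tau_{j-1}\ge\tau_j/12,\qquad\tau_j\le864j^22^j,\qquad\tau_J\le5184\cdot2^J.\tag{7}$$

### B.1 Proof of Lemma 2.1

Let $Y^k=T^kU$ and $V^k=G(Y^k)$, so that $Y^{k-1}-Y^k=V^k$. Applying (3) to $Y^{k-1}$ and $Y^k$ gives
$$\|V^{k-1}\|^2-\|V^k\|^2\ge2\langle V^{k-1}-V^k,V^k\rangle\ge2\sum_i\kappa_ia_i\|V_i^k\|^2.\tag{8}$$
Thus $\|G\|$ is nonincreasing along every trajectory of $T$.

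**Variation within a window.** Fix $1\le j\le J$ and $h=2^j$. For a sequence $w^1,\dots,w^h$ with mean $\bar w$, define the seminorm
$$\mathrm{sd}(w)=\Big(\frac1h\sum_{k=1}^h\|w^k-\bar w\|^2\Big)^{1/2}.$$
Put $\Delta=\|V^0\|^2-\|V^h\|^2$ and $c_i^2=\kappa_ia_i\sum_{k=1}^h\|V_i^k\|^2$. By (8), $\sum_ic_i^2\le\Delta/2$.

For $1\le i\le j$ we have $h\kappa_i\ge1$, so
$$\mathrm{sd}(V_i)\le c_i/\sqrt{a_i}.\tag{9}$$
For $i\ge j$ and for $i=0$ we have $h\kappa_i\le1$. The Cauchy–Schwarz inequality then gives
$$\mathrm{sd}(\kappa_iY_i)\le\kappa_i\max_{k\le h}\|Y_i^k-Y_i^0\|\le\kappa_i\sum_{k=1}^h\|V_i^k\|\le c_i/\sqrt{a_i}.\tag{10}$$

Write $f^k=\gamma F(\Sigma Y^k)$, so that $V_i^k=f^k/a_i+\kappa_iY_i^k$ for every $i$. At $i=j$ both (9) and (10) apply, and they give $\mathrm{sd}(f)\le2\sqrt{a_j}\,c_j$. For $i>j$ and for $i=0$, this bound and (10) give
$$a_i\,\mathrm{sd}(V_i)^2\le8a_jc_j^2/a_i+2c_i^2.$$
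Summing over these indices, and using (9) for the others, we obtain
$$\mathrm{sd}(V)^2=\sum_ia_i\,\mathrm{sd}(V_i)^2\le(40a_j+2)\sum_ic_i^2\le21a_j\Delta.\tag{11}$$

**Contraction over a window.** Let $\alpha=\|G(Z)\|$ and $\beta=2^{-j}\|U-Z\|$. Since $T$ is nonexpansive and $\|Z-T^hZ\|\le h\alpha$,
$$\|\bar V\|=\|Y^0-Y^h\|/h\le\alpha+2\beta.$$
Also, $\|V^h\|^2\le h^{-1}\sum_{k=1}^h\|V^k\|^2=\|\bar V\|^2+\mathrm{sd}(V)^2$. Inserting (11) and rearranging,
$$\|V^h\|^2-(\alpha+2\beta)^2\le\frac{21a_j}{1+21a_j}\Big(\|V^0\|^2-(\alpha+2\beta)^2\Big).\tag{12}$$
The same inequality, with the same $\alpha$ and $\beta$, holds for a window starting at any time $k$. Indeed, $\|G(T^kZ)\|\le\alpha$ and $\|T^kU-T^kZ\|\le\|U-Z\|$.

**Induction on $j$.** The case $j=0$ follows from (8) and the Lipschitz bound for $G$. Suppose that the lemma holds for $j-1$. At time $\tau_{j-1}/12$ we then have $\|V\|\le\alpha+8\beta$. Apply (12) to the next $36a_j$ windows of length $2^j$, which end at time $\tau_j/12$. Their combined factor is at most $e^{-36/22}\le1/5$, so at that time
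$$\|V\|^2\le(\alpha+2\beta)^2+\tfrac15(12\alpha\beta+60\beta^2)\le(\alpha+4\beta)^2.$$
By (8), the bound persists at later times. □

### B.2 Proof of Lemma 2.2

Consider iteration $k$, and let $\xi$ and $\bar\xi$ be the errors of its two batch averages. Let $Z$ be a state determined before this iteration. Put $Z'=TZ$, $P=S(U^k,F(\bar x^k))$ and $f=F(\bar x^k)-F(\Sigma Z')$.

The state $W=(U^k-Z)-(P-Z')$ has components
$$W_i=\gamma f/a_i+\kappa_i(P_i-Z_i').$$
Its zeroth component shows that $\|W\|\ge\gamma\|f\|$. By monotonicity of $F$,
$$\langle W,P-Z'\rangle\ge\gamma\langle f,\Sigma P-\Sigma Z'\rangle\ge\gamma\langle f,\Sigma P-\bar x^k\rangle\ge-\|W\|\,\|\Sigma P-\bar x^k\|.$$
Expanding $\|U^k-Z\|^2=\|(P-Z')+W\|^2$ therefore gives
$$\|P-Z'\|^2\le\|U^k-Z\|^2+\|\Sigma P-\bar x^k\|^2.$$
Since $t^{q/2}$ is subadditive, the same inequality holds with exponent $q$.

The difference $U^{k+1}-P$ is linear in $\bar\xi$. It has conditional mean zero and norm at most $\sqrt5\gamma\|\bar\xi\|$. By Lemma A.1,
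$$|U^{k+1}-TZ|_q^q\le|U^k-Z|_q^q+\Big(|\Sigma P-\bar x^k|_q+5\sqrt5\,\gamma|\bar\xi|_q\Big)^q.\tag{13}$$

It remains to bound the bracket by $e_k$. From $(S(U,g)-U)_i=-(\kappa_iu_i+\gamma g/a_i)/(1+\kappa_i)$ we get $\|\bar x^k-x^k\|\le\sqrt5\|G(U^k)\|+5\gamma\|\xi\|$. Hence
$$\gamma\|F(\bar x^k)-F(x^k)\|\le\sqrt5\,\eta\|G(U^k)\|+\gamma\|\xi\|.\tag{14}$$
Let $\ell=b_k^{-r}(\gamma\sigma_0+\sigma_1A_k)$. Lemma A.1 gives $\gamma|\xi|_q\le5\ell$, and then (14) gives $\gamma|F(\bar x^k)|_q\le2A_k+5\ell$. A second use of Lemma A.1 gives
$$\gamma|\bar\xi|_q\le10\ell+25\eta\ell\le15\ell.$$
Finally, $\|\Sigma P-\bar x^k\|\le5\gamma\|F(\bar x^k)-F(x^k)-\xi\|$. By (14), the $L^q$ norm of this quantity is at most $12\eta A_k+50\ell$.

The bracket in (13) is thus at most $12\eta A_k+218\ell\le e_k$. Iterating (13) with $Z=T^{k-k_0}U^{k_0}$ proves the lemma. □

### B.3 Proof of Theorem 2.3

By (7), the number of calls is at most
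$$2\big(b\tau_J+(n/J)(1+\ln\tau_J)\big)\le2(5184+11)n\le2^{14}n.$$
Define
$$Q=1728\sum_{j\ge0}(j+1)^22^{-rj}<\infty,\qquad\eta_q=\frac1{1840\cdot2^{10}Q},$$
and use Lemma 2.2 with $\eta=\eta_q$. By (7),
$$\sum_{j<J}2^{-j}\tau_{j+1}^{1/q}\le Q,\qquad\sum_{j<J}2^{-j}\tau_{j+1}\le1728J^3.\tag{15}$$

For an integer $0\le t\le\tau_J$, let $j(t)$ be the largest $j$ with $\tau_j\le t$, and put
$$\varphi(t)=2^{-j(t)},\qquad\psi(t)=(\tau_J-t)^r+J^3.$$
For a nonnegative sequence $f$, define
$$(\mathcal Kf)(t)=\sum_{j=0}^{J-1}2^{-j}\Big(\sum_{k\in I_j(t)}f(k)^q\Big)^{1/q},\qquad I_j(t)=\{k\ge0:\tau_j<t-k\le\tau_{j+1}\}.$$
The map $\mathcal K$ is order-preserving and sublinear. The value $(\mathcal Kf)(t)$ involves only times $k<t$.

**Combining the time scales.** Fix $t$ and write $j^*=j(t)$. Put $k_j=t-\tau_j$ for $j\le j^*$, and $k_{j^*+1}=0$. Define
$$W^0=U^t,\qquad W^j=T^{k_{j-1}-k_j}U^{k_j}\quad(1\le j\le j^*+1).$$
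By (7), for $j\le j^*$ the state $W^j$ is obtained from $U^{k_j}$ by at least $\tau_j/12$ applications of $T$. For $j<j^*$, Lemma 2.1 with $Z=W^{j+1}$ gives
$$\|G(W^j)\|\le\|G(W^{j+1})\|+4\cdot2^{-j}\|U^{k_j}-W^{j+1}\|.$$
For $j=j^*$ we take $Z=U^*$. Since $\|W^{j^*+1}-U^*\|\le\|U^0-U^*\|=D$,
$$\|G(W^{j^*})\|\le4\cdot2^{-j^*}\big(D+\|U^{k_{j^*}}-W^{j^*+1}\|\big).$$
Add these inequalities, take $L^q$ norms, and apply Lemma 2.2. The result is
$$A_t\le4D\varphi(t)+4(\mathcal Ke)(t).\tag{16}$$

**Bounding $\mathcal K\varphi$.** By (7), $\tau_{j-1}\le\frac{11}{12}\tau_j$. Since $(11/12)^8<1/2$, we have $t/2\ge\tau_{j^*-8}$ whenever $j^*\ge8$. Split each set $I_j(t)$ at $t/2$.

For $k\ge t/2$ we have $\varphi(k)\le2^8\varphi(t)$. By (15), these indices contribute at most $2^8Q\varphi(t)$.

Indices $k<t/2$ occur only for $j\ge j^*-8$. Moreover, $(\sum_{k<\tau_J}\varphi(k)^q)^{1/q}\le Q$ by (15). These indices therefore contribute at most $2^9Q\varphi(t)$. Altogether, $\mathcal K\varphi\le2^{10}Q\varphi$.

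**Bounding $\mathcal K\psi$.** For $k\in I_j(t)$ we have $\psi(k)\le\psi(t)+\tau_{j+1}^r$. Since $1/q+r=1$, (15) gives
$$\mathcal K\psi\le Q\psi+1728J^3\le2^{10}Q\psi.$$

**Conclusion.** Put $s=\gamma\sigma_0(J/n)^r$. The choice of $b_k$ gives $e_k\le230(\eta_qA_k+s\psi(k))$. We claim that
$$A_t\le8D\varphi(t)+s\psi(t)/\eta_q.$$
If this holds at all times before $t$, then (16) yields
$$A_t\le4D\varphi(t)+920\cdot2^{10}Q\big(8\eta_qD\varphi(t)+2s\psi(t)\big)=8D\varphi(t)+s\psi(t)/\eta_q.$$
The claim follows by induction. At $t=\tau_J$ we have $\varphi(t)=2^{-J}$, $\psi(t)=J^3$ and $\gamma|F(y)|_q\le A_t$, which proves the theorem. □

## C CONVERGENCE PROOFS FOR THE ADAPTIVE ALGORITHM

### C.1 Proof of Lemma 3.1

The sequence $\lambda_k=\theta_k\mu_k$ is nondecreasing. Let $z^k$ be the unique solution of
$$F(z^k)+\lambda_k(z^k-x^k)=v^k,\tag{17}$$
and set $\lambda_{-1}=0$ and $z^{-1}=x^*$. The update satisfies $v^{k+1}=v^k-\lambda_k(x^{k+1}-x^k)$. Hence $F(z^{k-1})+\lambda_{k-1}(z^{k-1}-x^k)=v^k$ for all $k\ge0$. With $d_k=\|x^k-z^{k-1}\|$, Lemma A.3 gives
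$$\|x^k-z^k\|\le d_k,\qquad\|F(z^k)\|\le\sum_{l\le k}(\lambda_l-\lambda_{l-1})d_l.\tag{18}$$

Put $s_k=\|y^k-x^k\|$ and $\xi^k=g^k-F(y^k)$. The acceptance test and (4) give
$$\|g^k\|\le\tfrac54\mu_ks_k,\qquad\|\xi^k\|\le\frac{5\mu_ks_k}{16\sqrt K}.\tag{19}$$
We prove by induction on $k\le k_1$ that
$$\|v^k\|\le\frac{3\mu_kD}{2K},\qquad d_{k+1}^2\le(1-\theta_k)d_k^2-\frac{s_k^2}4.\tag{20}$$

**The first inequality.** Assume (20) for all earlier indices. A complete phase has $3/\theta$ accepted trials, so it multiplies $d^2$ by at most $e^{-3}\le1/16$. Since $d_0=D$, we have $d_l\le4^{1-i}D$ for every $l\le k$ in phase $i$.

Up to index $k$, the increments of $\lambda$ in phase $i$ sum to at most $\mu_k2^i/(4K)$. Therefore (18) gives
$$\|F(z^k)\|\le\frac{\mu_kD}{K}\sum_{i\ge1}2^{-i}=\frac{\mu_kD}K.$$
Similarly, $\lambda_kd_k\le\mu_kD/(2K)$. By (17), this proves the first inequality in (20).

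**The second inequality.** Drop the index $k$ and write $x^+=x^{k+1}$. The bound just proved and (4) give $\|v\|\le\|g\|/5$. Hence
$$\|x^+-y\|=\frac{\|g+\mu(y-x)-v\|}\mu\le\frac{2\|g\|}{5\mu}\le\frac s2.$$
By (17), $g-v=F(y)-F(z)+\lambda(x-z)+\xi$. Monotonicity now gives
$$\begin{aligned}
\|x^+-z\|^2&=\|x-z\|^2+\|x^+-y\|^2-s^2-\tfrac2\mu\langle g-v,y-z\rangle\\
&\le\|x-z\|^2-\tfrac34s^2-\theta\big(\|x-z\|^2+\|y-z\|^2-s^2\big)+\tfrac2\mu\|\xi\|\,\|y-z\|\\
&\le(1-\theta)\|x-z\|^2-\big(\tfrac34-\theta\big)s^2+\frac{\|\xi\|^2}{\theta\mu^2}.
\end{aligned}$$
We have $1/(2K)\le\theta\le1/4$, so (19) bounds the last term by $25s^2/128\le s^2/4$. Together with (18), this completes the induction.

**The last phase.** A trial $k\le k_1$ in the last phase would satisfy $s_k\le2d_k\le8D/K^2$. Then (19) would give $\|g^k\|\le10\mu_kD/K^2$, contradicting (4).

**The distance bound.** For $k\le k_1$ we have $\|F(y)+\mu(y-x)\|\le(\frac15+\frac1{16})\|g\|\le\mu s$. Therefore
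$$\|x-F(y)/\mu-x^*\|^2=\|x-x^*\|^2+\|x-F(y)/\mu-y\|^2-s^2-\tfrac2\mu\langle F(y),y-x^*\rangle\le\|x-x^*\|^2.$$
It follows that $\|x^{k+1}-x^*\|\le\|x^k-x^*\|+(\|v^k\|+\|\xi^k\|)/\mu_k$.

There are fewer than $12K$ accepted trials. By (20), $\sum_{k\le k_1}\|v^k\|/\mu_k\le18D$ and $\sum_{k\le k_1}s_k^2\le4D^2$. By (19) and the Cauchy–Schwarz inequality, $\sum_{k\le k_1}\|\xi^k\|/\mu_k\le3D$. Adding these bounds to the initial distance gives $22D$. □

### C.2 Proof of Theorem 3.2

**Number of calls.** The list has at most $4\Lambda^2$ pairs. Each pair has at most $m$ more rejections than acceptances, and there are fewer than $12K$ acceptances. Hence there are at most $24K+4m\Lambda^2\le25K$ trials. They use at most $25K(2^{14}+1)n\le N$ calls.

**Constants.** Let $b^*\ge1$ be the least power of two with $\sigma_1(b^*)^{-r}\le\eta_q$, so that $b^*=\mathcal O(\rho)$. Let $\zeta$ be as in Lemma A.2, and put
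$$\chi=\frac{2^{11}b^*}{\eta_qn},\qquad\omega=\frac{4\Lambda^4}{\eta_qn^r}.$$
We have $K<8m\Lambda^2$, $M=\mathcal O(m\Lambda)$, $n>N/(2^{20}K)$ and $r\le1/2$. Consequently,
$$\chi=\mathcal O(\rho K/N),\qquad\sqrt K\zeta+\omega=\mathcal O(\Gamma N^{-r}),\qquad KM=\mathcal O(\Gamma).\tag{21}$$
For $C_q\ge1$, condition (5) implies $N\ge C_q\rho\Gamma$. Taking $C_q$ large enough therefore ensures
$$K\ge16,\quad n\ge M,\quad\chi\le1,\quad16\sqrt K\zeta\sigma_1\le1,\quad32\omega(1+\sigma_1)\le1.\tag{22}$$

**A well-tuned pair.** By (5), (22) and $\chi\ge1/N$, the number $\max\{\chi L,\omega\sigma_0/R\}$ lies in $[2^{-2\Lambda},2^\Lambda]$. Round it up to a power of two $\mu^*$, and let $J^*=\log_2(n/b^*)$. Since $\chi\le1$, the pair $(\mu^*,J^*)$ is in the list. Its batch parameter is $b^*$, and its step size satisfies
$$\gamma(L+\mu^*)=\tfrac12\eta_q\chi\,(L/\mu^*+1)\le\eta_q.$$

Consider a trial with this pair, and let $w^*$ be the zero of $H$. Then $\mu^*\|x-w^*\|=\|F(w^*)\|$. Since $H(w)=F(w)-F(w^*)+\mu^*(w-w^*)$, monotonicity gives
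$$\max\{\|F(w)-F(w^*)\|,\ \mu^*\|w-w^*\|\}\le\|H(w)\|.\tag{23}$$
Thus the oracle for $H$ satisfies Assumption 1.2 with $\sigma_0$ replaced by $\sigma_0+\sigma_1\|F(w^*)\|$. Conditionally on the past, Theorem 2.3 gives
$$|H(y)|_q\le\frac{\|F(w^*)\|}{128}+\frac\omega4\big(\sigma_0+\sigma_1\|F(w^*)\|\big).$$
Call the trial *accurate* if
$$\|H(y)\|\le\|F(w^*)\|/16+\omega\sigma_0.\tag{24}$$
By (22) and Markov's inequality, this has conditional probability at least $3/4$.

**The good event.** Among the trials made so far with $(\mu^*,J^*)$, let $B$ be the number of inaccurate trials minus the number of accurate ones. Then $3^B$ is a nonnegative supermartingale, because $\frac14\cdot3+\frac34\cdot\frac13=1$. By the maximal inequality, $B$ reaches $m$ with probability at most $3^{-m}\le\delta/2$.

The bound of Lemma A.2 fails in some trial with probability at most $25Ke^{-M/8}\le\delta/2$. We work on the event that neither failure occurs, which has probability at least $1-\delta$.

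Set
$$\epsilon=\frac{8\mu^*D}K+16\sqrt K\zeta\sigma_0+16\omega\sigma_0.$$
Every recorded pair satisfies $\|g-F(y)\|\le\zeta\sigma_0+\zeta\sigma_1(\|g\|+\|g-F(y)\|)$. By (22), this implies
$$\|g-F(y)\|\le2\zeta(\sigma_0+\sigma_1\|g\|)\le\frac{\epsilon+\|g\|}{8\sqrt K}.\tag{25}$$

**A small estimate is recorded.** Suppose, for a contradiction, that no recorded pair has $\|g\|\le\epsilon$. Until $(\mu^*,J^*)$ is discarded we have $\mu\le\mu^*$, so by (25) every accepted trial satisfies (4). Lemma 3.1 then gives $\|x-x^*\|\le22D$ throughout this period.

We show that every accurate trial is accepted. Since $\langle x-w^*,w^*-x^*\rangle\ge0$, both $\|x-w^*\|$ and $\|w^*-x^*\|$ are at most $22D$. By (23), (24) and the choice of $\mu^*$,
$$\|y-x^0\|\le23D+\frac{22D}{16}+\frac{\omega\sigma_0}{\mu^*}\le26R.$$
The trial is therefore recorded, and so $\|g\|>\epsilon$. By (25), $\|g-F(y)\|\le\|g\|/16$. By (23), $\|F(w^*)\|\le\|F(y)\|+\|H(y)\|$, and (24) then gives
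$$15\|H(y)\|\le\|F(y)\|+16\omega\sigma_0\le\tfrac{33}{16}\|g\|.$$
Thus $\|g+\mu^*(y-x)\|\le(\frac{33}{240}+\frac1{16})\|g\|=\|g\|/5$, and the trial is accepted.

For the pair $(\mu^*,J^*)$, rejections minus acceptances are therefore at most $B<m$. This pair is never discarded, so the algorithm completes its last phase with $\mu\le\mu^*$. This contradicts Lemma 3.1.

**Conclusion.** The output has $\|g\|\le\epsilon$, and (25) gives $\|F(\hat x)\|\le2\epsilon$. Since $D\le R$ and $K\ge16$,
$$8\mu^*D/K\le16\chi LD/K+\omega\sigma_0.$$
By (21), $\epsilon=\mathcal O(\rho LD/N+\sigma_0\Gamma N^{-r})$. Enlarging $C_q$ if necessary proves (6). □

## D PROOF OF THE LOWER BOUNDS

We prove Theorem 4.1, taking $x^0=0$. If $B$ is a Bernoulli variable with mean $\alpha$, then
$$\mathbb E|B/\alpha-1|^q=(1-\alpha)+\alpha^{1-q}(1-\alpha)^q\le2\alpha^{1-q}.\tag{26}$$

### D.1 Relative noise

**The oracle.** Let $1/\alpha=\max\{1,(\sigma_1^q/2)^{1/(q-1)}\}$, which lies in $[2^{-1/r}\rho,\rho]$. The oracle returns $BF(x)/\alpha$, with a fresh $B$ at each call. It is exact if $\alpha=1$. Otherwise (26) shows that it satisfies Assumption 1.2 with no additive noise.

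Put $h=\lceil4\alpha N\rceil$. Since $\alpha N\ge1$, we have $h\le5\alpha N$.

**The operator.** Let $a=D/\sqrt h$, $\vartheta=a/(2h)$ and $\phi(t)=\min\{a,\max\{t-\vartheta,0\}\}$. Let $\Pi$ be the projection onto the ball of radius $2D$ centered at the origin. For orthonormal vectors $u_1,\dots,u_h$, define
$$\Psi_j(x)=au_1+\sum_{i=1}^{j-1}\phi(\langle u_i,\Pi x\rangle)u_{i+1},\qquad F=\frac L2(I-\Psi_h).$$
The map $\Psi_h$ is nonexpansive, so $F$ is monotone and $L$-Lipschitz. The point $x^*=\sum_i(a-(i-1)\vartheta)u_i$ is a zero of norm at most $D$.

**Points with $\langle u_h,x\rangle\le0$.** We claim that every such point satisfies
$$\|F(x)\|\ge\frac{LD}{4h},\qquad Err_D(x)\ge\frac{LD^2}{32h}.\tag{27}$$
If $\|x\|>2D$, the first bound follows from $\|\Psi_h(x)\|\le D$. Otherwise put $t_i=\min\{\langle u_i,x\rangle,a\}$ and $f_i=|\langle u_i,x-\Psi_h(x)\rangle|$. Then
$$t_1\ge a-f_1,\qquad t_{i+1}\ge t_i-\vartheta-f_{i+1}.$$
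Since $t_h\le0$, we get $\sum_if_i\ge a/2$. Hence $\|x-\Psi_h(x)\|\ge a/(2\sqrt h)$, which is the first bound.

For the second bound, take $w=x^*-(a/4)u_h$. Then $\|w\|\le D$, $F(w)=-(La/8)u_h$ and $\langle u_h,w\rangle\ge a/4$. Therefore $\langle F(w),x-w\rangle\ge La^2/32$.

**Hiding the last direction.** Draw the orthonormal frame uniformly at random. By Markov's inequality, with probability at least $3/4$ fewer than $h$ of the $N$ Bernoulli variables equal one. Condition on such an outcome and on the algorithm's random seed.

Consider an auxiliary run in which the $j$th call with $B=1$ is answered using $\Psi_j$ in place of $\Psi_h$. The point $x$ of that call depends only on $u_1,\dots,u_{j-1}$. Given these vectors, each $u_i$ with $i\ge j$ is uniform on the unit sphere of a subspace of dimension at least $p-h$. Hence
$$\mathbb P\big(\langle u_i,\Pi x\rangle>\vartheta\big)\le\frac{4D^2}{\vartheta^2(p-h)}.$$
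There are at most $h^2$ such events, so for large $p$ their union has probability at most $1/6$. Outside this union, the auxiliary run coincides with the true run.

The auxiliary output depends only on $u_1,\dots,u_{h-1}$. By symmetry, its inner product with $u_h$ is nonpositive with probability at least $1/2$. The true output therefore satisfies (27) with probability at least $\frac34(\frac12-\frac16)=\frac14$. By averaging, the same holds for some fixed frame. This proves (a) with $c_q=2^{-1/r}/160$. □

### D.2 Additive noise

Let $\Delta=\min\{LD,\sigma_0/(2N^r)\}$ and $\alpha=1/(2N)$, and fix a unit vector $u$. Consider the operators $F_\pm(x)=Lx\pm\Delta u$, with oracles $Lx\pm\Delta uB/\alpha$. Their zeros have norm at most $D$. By (26), the noise has $L^q$ norm at most $2\Delta N^r\le\sigma_0$.

With probability at least $1/2$, all $N$ Bernoulli variables vanish. Conditionally on this event, the output has the same law for both signs. Since $\|F_+(x)\|+\|F_-(x)\|\ge2\Delta$ for every $x$, one of the two instances has residual at least $\Delta$ with probability at least $1/4$. This proves (b). □
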